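\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathrm{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\eps}{\varepsilon}
\newcommand{\js}{j^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Maximal-Capacity MIMO Channel Identification:\\ How Many Pilots Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of pilots needed to estimate the capacity of an unknown $n\times n$ Gaussian multiple-input multiple-output (MIMO) channel, and to select the best of several such channels, is determined. When the signal-to-noise ratio is bounded above and below, the minimax error in the capacity per antenna after a training sequence of length $T$ is shown to be of order
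\[
\left(\frac{\log(1+\sqrt{n/T})}{\log n}\right)^{2}+\frac{1}{\sqrt{nT}}
\]
for all $n$ and $T$. A fixed accuracy $\eps$ per antenna thus takes $n^{1-\Theta(\sqrt\eps)}$ pilots, fewer than there are antennas, and an accuracy of one nat in total takes $\Theta(n^2/\log^2 n)$ pilots. Adapting the pilots through feedback does not change the order of the error when $T$ is below a constant fraction of $n$, and gains at most a polylogarithmic factor otherwise. As a function of $\log T/\log n$, the limiting error is found exactly and is a staircase. Finally, the local minimax cost of identifying the best channel is shown to be $\Theta(n^{1-2/d})$ pilots, where $d\ge3$ is the number of spectral moments needed to certify that it is the best.
\end{abstract}

\begin{IEEEkeywords}
Best-arm identification, Capacity estimation, Channel selection, MIMO, Moment matching, Sample complexity, Training sequences
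\end{IEEEkeywords}

\section{Introduction}

A terminal that can use one of several links has to probe them before it chooses. Every pilot spent on a link that is later discarded is overhead. With large antenna arrays this overhead is substantial, since learning a channel matrix takes at least as many pilot vectors as there are transmit antennas \cite{hassibi}. The choice, however, depends on only one number per link, its capacity.

Egger, Bitar, Wachter-Zeh, G\"und\"uz and Weinberger \cite{egger} formulated the search for the channel of largest capacity as a pure-exploration bandit problem, and gave estimators, algorithms and a lower bound for discrete memoryless channels. They set the Gaussian case aside, on the grounds that it reduces to estimating the gain or the channel matrix. They also observed that their upper and lower bounds depend on different quantities, and asked which figure of merit governs the difficulty of the problem. We show that for MIMO channels the reduction to matrix estimation is not optimal, and we find the optimal amount of training. In this model the figure of merit can be identified, and it is not the capacity gap.

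Selection among scalar Gaussian channels, jointly with coding, was recently studied in \cite{yavas}. For MIMO channels, random matrix theory gives corrections to the plug-in estimate of the mutual information at a fixed input covariance \cite{ryan,kammoun}. These use a number of observations at least proportional to the dimension. The closest results come from statistics. Kong and Valiant \cite{kong} showed that the $d$th spectral moment of an $n$-dimensional covariance matrix can be estimated from $O(n^{1-2/d})$ samples, and hence its spectrum from $o(n)$ samples. Our estimator for $T<n$ is a symmetrized form of theirs, and the possibility of sublinear training is a consequence of their work. Related sketching bounds for Schatten norms appear in \cite{li}. Th\'epaut and Verzelen \cite{thepaut} studied Schatten norms of a matrix observed in Gaussian noise, with rates that are tight up to logarithmic factors for general norms. Polynomial approximation and its dual, moment matching, are standard tools in functional estimation \cite{lepski,wu}. To our knowledge, neither the optimal rate for the water-filling capacity nor a converse that covers the choice of the pilots was known.

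\paragraph{Contributions}
We obtain three results.
\begin{enumerate}
\item We determine the minimax error of capacity estimation up to constant factors, for every number of antennas and pilots (Theorem~\ref{thm:minimax}). This also gives the cost of finding an $\eps$-best channel (Theorems~\ref{thm:pac} and~\ref{thm:idlower}).
\item For $n^{1-2/d}\ll T\ll n^{1-2/(d+1)}$ we find the exact limit of the minimax error (Theorem~\ref{thm:stair}). In the worst case the learner can do no better than to use the first $d$ spectral moments, even with feedback and without noise.
\item We give an elimination algorithm that spends $O(n^{1-2/d})$ pilots on a channel that $d\ge2$ moments can rule out (Theorem~\ref{thm:id}). Its total cost has the optimal order in a neighborhood of every instance (Theorem~\ref{thm:idlower}).
\end{enumerate}
The main work lies in three indistinguishability lemmas. The first handles noiseless adaptive pilots, by realizing a single eigenvalue through a random hyperplane. The second handles arbitrary training sequences of any length, by a complex change of variables in the likelihood. The third handles long adaptive training, by expressing a derivative of the likelihood as the trace of a cyclic product. The third lemma loses logarithmic factors, and we do not know whether feedback can in fact save such a factor when $T\gtrsim n$.

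\paragraph{Outline}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:est} gives the estimators. Sections~\ref{sec:id} and~\ref{sec:pac} treat exact and approximate identification. Section~\ref{sec:lower} contains the converses and the resulting characterizations, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Preliminaries and System Model}\label{sec:model}

Logarithms are natural and $[k]:=\{1,\dots,k\}$. We write $A^\dagger$, $\|A\|$ and $\|A\|_F$ for the conjugate transpose, operator norm and Frobenius norm. Total variation (TV) distance takes values in $[0,1]$. Two numbers $0<\rho_0<\rho$ are fixed throughout. Positive constants $c,K$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\rho_0,\rho$ unless stated otherwise, and may change from line to line.

A channel is a matrix $H\in\mathbb C^{n\times n}$ with $n\ge2$. A \emph{pilot} is a vector $x$ with $\|x\|^2\le n$. It produces the output $Y=Hx+Z$, where $Z\sim\CN(0,I)$ is independent across uses. The \emph{spectrum} $\mu_H$ is the empirical distribution of the eigenvalues of $H^\dagger H$. A channel is \emph{admissible} if its spectrum belongs to
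\[
\cS:=\Big\{\mu\text{ a probability measure on }[0,\rho]:\ \textstyle\int\lambda\,d\mu\ge\rho_0\Big\}.
\]
That is, the average signal-to-noise ratio is at least $\rho_0$, and that of each eigenmode is at most $\rho$. The capacity per antenna is $\C(H)=\C(\mu_H)$, where \cite{telatar}
\[
\C(\mu):=\max\Big\{\textstyle\int\log(1+\lambda p(\lambda))\,d\mu:\ p\ge0,\ \int p\,d\mu\le1\Big\}.
\]

The learner has access to $k$ unknown admissible channels $H_1,\dots,H_k$. As in \cite{egger}, a policy chooses at each time a channel and an input, observes the output, and eventually stops. Policies may be randomized. An \emph{adaptive} policy may choose each pilot as a function of the past. An \emph{open-loop} policy draws a training sequence for each channel in advance, and adapts only how much of each sequence is sent. We count pilots and do not consider computation.

A policy is \emph{$\delta$-correct} if, on every admissible instance, the probability that it stops and returns a channel of non-maximal capacity is at most $\delta$. It is \emph{$(\eps,\delta)$-PAC} if with probability at least $1-\delta$ it returns a channel whose capacity per antenna is within $\eps$ of the maximum.

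For a single channel, let $\eps_{\rm ol}(n,T)$ be the infimum of those $\eps$ for which some open-loop policy with $T$ pilots and some estimator $\hat\C$ satisfy $\Pr[|\hat\C-\C(H)|>\eps]\le1/4$ for all admissible $H$. Define $\eps_{\rm ad}(n,T)\le\eps_{\rm ol}(n,T)$ in the same way for adaptive policies. Our results are stated through the following function and its inverse in $T$:
\[
\psi(n,T):=\left(\frac{\log(1+\sqrt{n/T})}{\log n}\right)^2,\qquad
\mathsf T_n(\eps):=\frac{n}{(n^{\sqrt\eps}-1)^2}.
\]
Note that $\psi(n,T)\asymp n/(T\log^2n)$ for $T\gtrsim n$.

We use three classical facts about the error $\mathsf E_d(f)$ of best uniform approximation of a continuous $f$ on $[-1,1]$ by polynomials of degree at most $d$.
\begin{itemize}
\item (Jackson \cite{devore}) If $f^{(s-1)}$ is $L$-Lipschitz and $d\ge s$, then $\mathsf E_d(f)\le K_sLd^{-s}$.
\item (Bernstein \cite{bernstein}) $\mathsf E_d(|x|)\ge c/d$.
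\item (Duality \cite{lepski,wu}) There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $d$ moments and $\int f\,d(\nu_1-\nu_0)=2\mathsf E_d(f)$.
\end{itemize}

\section{Capacity Estimators and Confidence Intervals}\label{sec:est}

As in \cite{egger}, we start from a dual expression for the capacity. For a cutoff $\gamma>0$, let $p_\gamma(\lambda):=(1/\gamma-1/\lambda)_+$ and
\[
g_\gamma(\lambda):=\Big(\log\frac\lambda\gamma-1+\frac\gamma\lambda\Big)\mathbf 1\{\lambda\ge\gamma\},\qquad
J_\gamma(\mu):=\gamma+\int g_\gamma\,d\mu .
\]
The function $g_\gamma$ has a Lipschitz derivative, but its second derivative jumps by $1/\gamma^2$ at the cutoff. This jump is the source of the exponent $2$ in $\psi$.

\begin{lemma}\label{lem:dual}
Always $\C(\mu)\le J_\gamma(\mu)$. If $e:=\int p_\gamma\,d\mu-1$ satisfies $|e|\le1/3$, then $\C(\mu)\ge J_\gamma(\mu)-3e^2$. For $\mu\in\cS$,
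\begin{equation}\label{eq:dual}
\C(\mu)=\min_{\gamma_0\le\gamma\le\rho}J_\gamma(\mu),\qquad\gamma_0:=\frac{\rho_0}{2(1+\rho)} .
\end{equation}
\end{lemma}
\begin{proof}
We have $g_\gamma(\lambda)=\max_{p\ge0}\{\log(1+\lambda p)-\gamma p\}$, with the maximum at $p_\gamma(\lambda)$. This gives the first claim. The allocation $p_\gamma/(1+e)$ is feasible, and
\[
1+\frac{\lambda p_\gamma}{1+e}=(1+\lambda p_\gamma)\Big(1-\frac{e}{1+e}\gamma p_\gamma\Big),\qquad 0\le\gamma p_\gamma\le1 .
\]
The second claim follows from $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Hence $\C=J_\gamma$ at the $\gamma<\rho$ for which $e=0$. Since $\mu([\rho_0/2,\rho])\ge\rho_0/(2\rho)$, this $\gamma$ satisfies $1\ge\frac{\rho_0}{2\rho}(\frac1\gamma-\frac2{\rho_0})$, that is, $\gamma\ge\gamma_0$.
\end{proof}

By \eqref{eq:dual}, $\C$ is continuous on the weakly compact set $\cS$. It suffices to estimate $\int g_\gamma\,d\mu_H$ uniformly in $\gamma$, and we do so differently for short and long training.

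For $T\le n$, send independent pilots that are uniform on the sphere of radius $\sqrt n$. Define the normalized moments and, following \cite{kong}, their cycle estimates
\[
M_\ell(\mu):=\int\Big(\frac{1+\lambda}{1+\rho}\Big)^\ell d\mu,\qquad
\hat M_\ell:=\frac{(T-\ell)!}{T!\,n(1+\rho)^\ell}\sum_{t_1,\dots,t_\ell\text{ distinct}}\tr\big(Y_{t_1}Y_{t_1}^\dagger\cdots Y_{t_\ell}Y_{t_\ell}^\dagger\big).
\]
The next bound has no factor of the form $\ell^{\ell}$. This matters because $\ell$ will be as large as $\log n$.

\begin{lemma}\label{lem:var}
For $1\le\ell\le T\le n$, we have $\E\hat M_\ell=M_\ell(\mu_H)$ and $\Var\hat M_\ell\le v_\ell(T):=n^{-2}(44n/T)^\ell$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

For $T\ge n$, send each scaled basis vector $\sqrt n\,e_a$ exactly $\lfloor T/n\rfloor$ times. Averaging gives $\hat H=H+\sigma G$, where $\sigma^2=1/\lfloor T/n\rfloor$ and $G$ has independent $\CN(0,1/n)$ entries. For a matrix $A$ write $\mathbf A:=\left(\begin{smallmatrix}0&A\\A^\dagger&0\end{smallmatrix}\right)$. We cancel the noise by adding imaginary noise, a device due to Stefanski \cite{stefanski}. With $G'$ an independent copy of $G$, let
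\begin{equation}\label{eq:F}
F_\xi(\hat H):=\frac1{2n}\re\,\E_{G'}\tr\exp\big(i\xi(\hat{\mathbf H}+i\sigma\mathbf G')\big).
\end{equation}
This is an unbiased estimate of $\int\cos(\xi\sqrt\lambda)\,d\mu_H$.

In both cases, the estimator $\hat\C$ is obtained from \eqref{eq:dual} by replacing $g_\gamma$ with a polynomial or trigonometric approximation and each term with its unbiased estimate.

\begin{proposition}\label{prop:conf}
There is an open-loop estimator $\hat\C$ with the following guarantees for every admissible $H$.
\begin{enumerate}
\item[(i)] If $T<n$, then $|\hat\C-\C(H)|\le K\psi(n,T)$ with probability at least $1-n^{-1/2}$.
\item[(ii)] If $T\ge n$ and $0<\alpha<1$, then with probability at least $1-\alpha$,
\[
|\hat\C-\C(H)|\le K\psi(n,T)+K\Big(\frac1{\sqrt{nT}}+\frac{\sqrt n}{T}\Big)\sqrt{\log\frac2\alpha}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:conf}.
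\end{proof}

\begin{remark}
The plug-in estimate $\C(\hat H)$ does not attain this rate. At $H=sI$, a second-order expansion with the isotropic input shows that its bias is at least $(1+o(1))\sigma^2/(1+s^2)^2$ as $\sigma\to0$. This is larger than $\psi$ by a factor of order $\log^2n$.
\end{remark}

\section{Best Channel Identification}\label{sec:id}

We describe large arrays by their limiting spectra. Fix $\mu_1,\dots,\mu_k\in\cS$ with means strictly larger than $\rho_0$, and suppose that $\C(\mu_j)$ has a unique maximizer $\js$. Let $\Delta_j:=\C(\mu_{\js})-\C(\mu_j)$. An admissible instance is \emph{$r$-close} if each $\mu_{H_j}$ is within Wasserstein-$1$ distance $r$ of $\mu_j$.

\begin{definition}
The \emph{separating degree} $d_j$ of a channel $j\ne\js$ is the least $d\ge1$ such that $\C(\nu)>\C(\nu')$ for all $\nu,\nu'\in\cS$ whose first $d$ moments equal those of $\mu_{\js}$ and $\mu_j$, respectively. We set $d_{\js}:=d^\star:=\max_{j\ne\js}d_j$.
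\end{definition}

By \eqref{eq:dual} and Jackson's theorem, $d$ moments determine the capacity to within $K/d^2$. Hence $d_j\le K\Delta_j^{-1/2}$ for $j\ne\js$.

Algorithm~\ref{alg} is a successive elimination scheme \cite{evendar}. It does not know the degrees, and it uses each moment once that moment can be estimated. Its confidence radii are
\[
w_\ell(T):=\big(2^{\ell+3}k\,v_\ell(T)/\delta\big)^{1/4}.
\]

\begin{algorithm}[t]
\caption{\texttt{MomentChanID}}\label{alg}
\begin{algorithmic}
\State $\mathcal C\gets[k]$, $u\gets1$
\While{$|\mathcal C|>1$}
\State Send $T=2^u$ fresh pilots over each channel $j\in\mathcal C$, as in Section~\ref{sec:est}
\If{$T\le n$}
\State $\mathcal I_j\gets\{\C(\nu):\nu\in\cS,\ |M_\ell(\nu)-\hat M_{\ell,j}|\le w_\ell(T)\text{ for all }\ell\le T\text{ with }w_\ell(T)\le1\}$
\Else
\State $\mathcal I_j\gets$ the interval of Proposition~\ref{prop:conf}(ii) with $\alpha=\delta/(4ku^2)$
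\EndIf
\State Remove each $j$ for which $\max\mathcal I_j<\min\mathcal I_i$ for some $i\in\mathcal C$, both sets being nonempty
\State $u\gets u+1$
\EndWhile
\State \textbf{Output:} the remaining channel
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:id}
Algorithm~\ref{alg} is $\delta$-correct. There are $r,K,n_0$, depending on $\mu_1,\dots,\mu_k$ and $\delta$, such that the following holds with probability at least $1-\delta$ on every $r$-close instance with $n\ge n_0$. The algorithm returns $\js$, and it sends at most $K\max\{1,n^{1-2/d_j}\}$ pilots over each channel $j$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:var} and Chebyshev's inequality, the true spectrum violates the $\ell$th constraint in a given round with probability at most $v_\ell/w_\ell^2=w_\ell^2\,\delta/(2^{\ell+3}k)$. Each doubling of $T$ divides $w_\ell^2$ by at least $\sqrt2$. So $w_\ell^2$ sums to at most $4$ over the rounds in which $w_\ell\le1$. Summing over $\ell$ and over the channels gives $\delta/2$. The rounds with $T>n$ contribute less than $\delta/2$. Thus, with probability at least $1-\delta$, every $\mathcal I_j$ contains $\C(H_j)$, and no best channel is removed. Assume this event.

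By compactness and continuity there is $w\in(0,1)$ with the following property for all $j\neq\js$. If $M_1,\dots,M_{d_j}$ of $\nu,\nu'\in\cS$ are within $3w$ of those of $\mu_{\js},\mu_j$, then $\C(\nu)>\C(\nu')$. Choose $r$ so that the first $d^\star$ normalized moments of an $r$-close instance are within $w$ of their nominal values. Channel $j$ is then removed once $d_j\le T\le n$ and $w_\ell(T)\le w$ for all $\ell\le d_j$. The last condition reads $T\ge88\,(8k/(\delta w^4))^{1/\ell}\,n^{1-2/\ell}$. The claim follows by summing over the doubling rounds.
\end{proof}

\begin{remark}
The gap does not determine the degree. A measure with at most $q$ atoms is determined by $2q$ moments, so two such spectra have $d_j\le2q$ however small the gap is. In contrast, the spectra constructed in Appendix~\ref{app:hard} have $d_j\ge c\Delta_j^{-1/2}$.
\end{remark}

\section{Approximate Best Channel Identification}\label{sec:pac}

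To find an $\eps$-best channel it is enough to train all channels equally and return the one with the largest estimate.

\begin{theorem}\label{thm:pac}
Let $1/n\le\eps\le1$ and $k/\delta\le\sqrt n$. For a small enough constant $c$, this rule is $(\eps,\delta)$-PAC with $k\lceil\mathsf T_n(c\eps)\rceil$ pilots.
\end{theorem}
\begin{proof}
Let $T=\lceil\mathsf T_n(c\eps)\rceil$, so that $\psi(n,T)\le c\eps$. Apply Proposition~\ref{prop:conf} with $\alpha=n^{-1/2}$. If $T\ge n$, then $n/T\lesssim c\eps\log^2n$, and therefore
\[
\frac{\sqrt{n\log n}}T\lesssim c\eps,\qquad
\sqrt{\frac{\log n}{nT}}\lesssim\eps\sqrt{\frac{c\log^3n}{\eps n^2}}\lesssim\sqrt c\,\eps .
\]
In both cases each estimate is within $\eps/2$ with probability at least $1-n^{-1/2}$. A union bound completes the proof.
\end{proof}

The cost per channel is $n^{1-\Theta(\sqrt\eps)}$ for a fixed small $\eps$. It is $\Theta(n/(\eps\log^2n))$ for $1/n\le\eps\le1/\log^2n$. The case $\eps=1/n$ corresponds to one nat of total capacity.

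\section{Information-Theoretic Lower Bounds}\label{sec:lower}

The converses use random channels. For a probability measure $\nu$, let $\Pi_\nu$ be the law of
\[
H=U\diag(\sqrt{\lambda_1},\dots,\sqrt{\lambda_n})V^\dagger,
\]
where $U,V$ are independent Haar unitaries. Some of the $\lambda_a$ form a \emph{fixed list}, and the others are drawn independently from $\nu$. When two such priors are compared, they have the same fixed list. The \emph{transcript} consists of the policy's randomness, its pilots and the outputs.

\begin{lemma}[Short adaptive training]\label{lem:short}
Let $\nu_0,\nu_1$ be supported on $[0,b]$ and have the same first $d$ moments. Let the fixed list contain $N$ zeros and $N$ copies of $b$, and let $T+d\le N/2$. For every adaptive policy with $T$ pilots, with or without noise, the TV distance between the transcripts under $\Pi_{\nu_0}$ and $\Pi_{\nu_1}$ is at most
\[
2n\Big(\frac{T+d}{N}\Big)^{(d+1)/2}.
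\]
\end{lemma}

\begin{lemma}[Open-loop training]\label{lem:long}
Let $\nu_0,\nu_1$ be supported on $[a-h,a+h]$ and have the same first $d$ moments, where $h<a$ and $h^2\le aN^2/(64nT)$. Let the fixed list contain $N$ copies of $a$. Let the pilot matrix $X$ satisfy $\|X\|_F^2\le nT$ and $\|X\|^2\le nT/\log n$. Then the TV distance between the laws of $HX+Z$ under $\Pi_{\nu_0}$ and $\Pi_{\nu_1}$ is at most $n(2^{1-d}+n^{-3}+e^{-N/8})$.
\end{lemma}

For the third lemma, let $\mathsf t_q$ be the Chebyshev polynomial of degree $q\ge3$, and let $qm\le n$ and $h>0$. For $w\in[-1,1]$, let $A_w$ be the diagonal matrix whose entries are $h$ times the $q$ roots of $\mathsf t_q(x)=w$, each repeated $m$ times. Such roots also serve in \cite{kong} to build spectra with equal moments.

\begin{lemma}[Long adaptive training]\label{lem:adapt}
Consider the channel $B=sI+VA_wV^\dagger+i\Omega$. Here $s$ is real, $V$ is Haar, and $\Omega$ is an independent Hermitian matrix with density proportional to $\exp(-T\|\Omega\|_F^2)$. For every adaptive policy with $T$ pilots of energy at most $n$, the TV distance between the transcripts for $w=-1$ and $w=1$ is at most $n^3(Kh\sqrt{qnT}/m)^q$.
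\end{lemma}

These lemmas are proved in Appendices~\ref{app:short}, \ref{app:long} and~\ref{app:adapt}. Call two priors on admissible channels a \emph{$(T,\Delta)$-hard pair} for a class of policies if:
\begin{itemize}
\item for some $x$, the capacity is almost surely at most $x$ under the first and at least $x+\Delta$ under the second;
\item for each policy in the class with $T$ pilots, the two transcripts are within TV distance $1/10$.
\end{itemize}

\begin{proposition}\label{prop:hard}
There are constants $c,c_1,n_0$ such that $(T,\Delta)$-hard pairs exist in the following cases:
\begin{enumerate}
\item[(a)] adaptive policies, $n\ge n_0$, $T\le c_1n$, and $\Delta=c\,\psi(n,T)$;
\item[(b)] open-loop policies, $n\ge n_0$, $T\le n^3$, and $\Delta=c\,\psi(n,T)$;
\item[(c)] adaptive policies, $n\ge n_0$, any $T$, and $\Delta=c\,\psi(n,T)/\log^{14}n$;
\item[(d)] adaptive policies, any $n$ and $T$, and $\Delta=c/\sqrt{nT}$.
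\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:minimax}
For all $n\ge2$ and $T\ge1$,
\[
\eps_{\rm ol}(n,T)\asymp\left(\frac{\log(1+\sqrt{n/T})}{\log n}\right)^2+\frac1{\sqrt{nT}} .
\]
Moreover, $\eps_{\rm ad}(n,T)\asymp\eps_{\rm ol}(n,T)$ for $T\le c_1n$, and $\eps_{\rm ad}(n,T)\gtrsim\eps_{\rm ol}(n,T)/\log^{14}n$ for all $T$.
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:conf}, since $\sqrt n/T\lesssim\psi$ for $T\ge n$. The case $T<n<16$ is trivial, because $\psi$ is then bounded below.

Given a $(T,\Delta)$-hard pair, an estimator with error less than $\Delta/2$ at confidence $3/4$ would give a test whose two error probabilities sum to at most $1/2$. This contradicts the TV bound. The lower bounds thus follow from Proposition~\ref{prop:hard}, together with the fact that $\psi\lesssim(nT)^{-1/2}$ when $T>n^3$ or $n<n_0$.
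\end{proof}

For polynomially short training the error can be found exactly. Define
\[
\omega_d:=\max\{\C(\mu)-\C(\nu):\ \mu,\nu\in\cS\text{ have the same first $d$ moments}\}.
\]

\begin{theorem}\label{thm:stair}
Fix $d\ge2$. If $T/n^{1-2/d}\to\infty$ and $T/n^{1-2/(d+1)}\to0$ as $n\to\infty$, then
\[
\lim\eps_{\rm ol}(n,T)=\lim\eps_{\rm ad}(n,T)=\omega_d/2 .
\]
The limit is the same if the outputs are noiseless.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:var}, there is $w_n\to0$ such that $|\hat M_\ell-M_\ell(\mu_H)|\le w_n$ for all $\ell\le d$, with probability tending to one uniformly in $H$. Output the midpoint of the range of $\C$ over the measures in $\cS$ that meet these constraints. By compactness, this range has length at most $\omega_d+o(1)$. A learner with noiseless outputs can add the noise itself.

Conversely, let $\nu_0,\nu_1$ attain $\omega_d$. Use a fixed list of $\lfloor\beta n\rfloor$ zeros and $\lfloor\beta'n\rfloor$ copies of $\rho$, where $0<\beta\le\beta'$ and $\beta\rho_0<\beta'(\rho-\rho_0)$. By the law of large numbers, under either prior the channel is admissible with probability tending to one, and its capacity converges in probability. The difference of the two limits tends to $\omega_d$ as $\beta'\to0$. By Lemma~\ref{lem:short} the TV distance tends to zero, and the testing argument above applies.
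\end{proof}

Finally, we match the two identification results.

\begin{theorem}\label{thm:idlower}
Let $k\ge2$ and $\delta\le1/8$.
\begin{enumerate}
\item[(i)] In the setting of Section~\ref{sec:id}, suppose that $d^\star\ge3$. For every $r>0$ there is $c>0$, depending on $r$ and the spectra, such that the following holds for all large $n$. Every $\delta$-correct adaptive policy uses more than $c\,n^{1-2/d^\star}$ pilots with probability at least $1/2$ on some $r$-close instance.
\item[(ii)] Let $n\ge n_0$, $\eps\ge1/n$ and $T=\lfloor\mathsf T_n(K\eps)\rfloor$, with $K$ a large constant. Every $(\eps,\delta)$-PAC open-loop policy uses at least $kT/10$ pilots in the worst case. If $T\le c_1n$, the same holds for adaptive policies.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $j\ne\js$ with $d_j=d^\star$. There are $\nu,\nu'\in\cS$ that share $d^\star-1$ moments with $\mu_{\js},\mu_j$, respectively, and satisfy $\C(\nu)\le\C(\nu')$. Mix both $\mu_{\js}$ and $\nu$ with a point mass at $0$ of the same small weight. This preserves the equality of moments and, by \eqref{eq:dual}, strictly lowers $\C(\nu)$.

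Form two product priors. In the first, each channel $i$ has law $\Pi_{\mu_i}$. In the second, $\nu,\nu'$ replace $\mu_{\js},\mu_j$. All fixed lists consist of $\lfloor\beta n\rfloor$ zeros and $\lfloor\beta n\rfloor$ copies of $\rho$. Choose first the mixing weight and then $\beta$ small enough. With probability $1-o(1)$, the first prior then gives an $r$-close instance whose only best channel is $\js$, and the second gives an admissible instance in which $\js$ is not best.

Let $\tau$ be the number of pilots used, and let $T=\lfloor cn^{1-2/d^\star}\rfloor$. Apply Lemma~\ref{lem:short} with $d^\star-1$ moments to each of the two altered channels, treating the other channels as part of the policy. For small $c$, the transcripts up to time $T$ are within TV distance $1/10$. Under the first prior, therefore,
\[
\Pr[\tau\le T]\le\Pr[\tau\le T,\text{ output }\js]+\delta+o(1)\le2\delta+\tfrac1{10}+o(1)\le0.35+o(1).
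\]
Averaging over the $r$-close instances proves the claim.

(ii) We may assume $T\ge1$. Here $T\le n^2$ and $\psi(n,T)\ge K\eps$, so there is a $(T,2\eps)$-hard pair. Draw all $k$ channels independently from its first prior. Suppose that at most $kT/10$ pilots are used, of which $N_j$ are sent over channel $j$. Summing over $j$ shows that some $j$ has $\Pr[N_j>T]+\Pr[\text{output }j]\le1/10+1/k\le0.6$. Now draw this channel from the second prior instead. The event $\{N_j\le T,\text{ output}\ne j\}$ still has probability at least $0.3$, although $j$ is now the only acceptable output.
\end{proof}

When $d^\star\le2$, Theorem~\ref{thm:id} already uses a number of pilots that does not grow with $n$.

\section{Conclusion}\label{sec:concl}

Comparing MIMO channels takes less training than estimating their matrices and computing the capacities of the estimates. At a fixed accuracy per antenna the saving is polynomial in $n$, and at an accuracy of one nat in total it is a factor of order $\log^2n$. For large arrays, the difficulty of an instance is set by its separating degree.

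Three questions remain. The first is whether feedback can save a logarithmic factor when $T\gtrsim n$. The second is the optimal dependence on $\delta$ in Theorem~\ref{thm:id}, which we have absorbed into the constant. The third concerns very low signal-to-noise ratios, where the cutoff can approach zero and our constants degenerate.

\appendix

Appendices~\ref{app:var} and~\ref{app:conf} analyze the estimators. Appendices~\ref{app:short}--\ref{app:adapt} prove the indistinguishability lemmas, and Appendix~\ref{app:hard} builds the hard pairs. We write $(x)_j:=x(x+1)\cdots(x+j-1)$.

We use Gaussian concentration for Lipschitz functions, and the standard bound $\E\|G\|\le K$ for an $n\times n$ Gaussian matrix with entries of variance $1/n$ \cite{vershynin}. We also use that a holomorphic function on the invertible matrices that is constant on the unitary group is constant. Indeed, $W\mapsto f(e^{iW})$ is then an entire function that is constant on the Hermitian matrices.

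\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

Let $\Sigma:=(I+HH^\dagger)/(1+\rho)\preceq I$ and $D_t:=Y_tY_t^\dagger/(1+\rho)-\Sigma$. The $D_t$ are independent and centered, so $\E\hat M_\ell=\frac1n\tr\Sigma^\ell=M_\ell(\mu_H)$.

For Hermitian $E$, the form $Y^\dagger EY$ is the sum of the uncorrelated terms $x^\dagger H^\dagger EHx$, $2\re Z^\dagger EHx$ and $Z^\dagger EZ$. Their variances are at most $\rho^2\|E\|_F^2$, $2\rho\|E\|_F^2$ and $\|E\|_F^2$. For the first we used $\Var(x^\dagger Ax)=\frac n{n+1}(\tr A^2-\frac1n(\tr A)^2)$. Hence $\Var\tr(ED_t)\le\|E\|_F^2$.

Expanding the product gives $n(\hat M_\ell-M_\ell)=\sum_{\emptyset\ne S\subseteq[\ell]}U_S$. With $s=|S|$, the term $U_S$ is the average of $\tr(D_{t_1}P_1\cdots D_{t_s}P_s)$ over distinct $t_1,\dots,t_s$, where the $P_i$ are powers of $\Sigma$. By Jensen's inequality, adding independent centered matrices to the $D_t$ cannot decrease $\E|U_S|^2$. We may therefore assume $\Var\tr(ED_t)=\|E\|_F^2$, that is, $\E[(D_t)_{ab}\overline{(D_t)_{a'b'}}]=\mathbf 1\{a=a',b=b'\}$.

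Two terms of the average are uncorrelated unless their index tuples differ by a permutation $\pi$ of $[s]$. In that case, contracting indices gives a product of traces of powers of $\Sigma$. There is one trace for each cycle of $\pi_0^{-1}\pi\pi_0\pi^{-1}$, where $\pi_0=(1\,2\cdots s)$, and each trace is at most $n$. The map $\pi\mapsto\pi\pi_0\pi^{-1}$ is $s$-to-one, and the sum of $n^{\#\text{cycles}}$ over all permutations of $[s]$ is $(n)_s$. Using $T!/(T-s)!\ge(T/e)^s$, we get
\[
\E|U_S|^2\le\frac{s\,(n)_s\,(T-s)!}{T!}\le\Big(\frac{4en}T\Big)^s .
\]
The triangle inequality over the subsets $S$ gives $n^2\Var\hat M_\ell\le(16en/T)^\ell$. \qed

\subsection{Proof of Proposition~\ref{prop:conf}}\label{app:conf}

(i) By Jackson's theorem, for each $\gamma\in[\gamma_0,\rho]$ there is a polynomial $\sum_{\ell\le d}c_{\gamma,\ell}(\frac{1+\lambda}{1+\rho})^\ell$ within $K/d^2$ of $g_\gamma$ on $[0,\rho]$. Being bounded on a fixed interval, it has coefficients $|c_{\gamma,\ell}|\le K^d$. Put $\hat M_0=1$ and
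\[
\hat\C:=\inf_{\gamma_0\le\gamma\le\rho}\Big\{\gamma+\sum_{\ell\le d}c_{\gamma,\ell}\hat M_\ell\Big\}.
\]
Then $|\hat\C-\C(H)|\le K/d^2+R$, where $R:=K^d\sum_{\ell\le d}|\hat M_\ell-M_\ell|$. By Lemma~\ref{lem:var}, $\E R^2\le n^{-2}(K_1n/T)^d$ for a constant $K_1\ge e$.

Take $d=\lfloor\log n/\log(K_1n/T)\rfloor$. If $T<\sqrt n$ or $d<2$, then $\psi$ is bounded below and $\hat\C=0$ suffices. Otherwise $d\le T$, $d^{-2}\lesssim\psi$ and $\E R^2\le1/n$. Hence $R\le n^{-1/4}\lesssim\psi$ with probability at least $1-n^{-1/2}$.

(ii) The eigenvalues of $\mathbf H$ are $\pm\sqrt{\lambda_a}$. Thus
\[
f_\xi:=\frac1{2n}\tr e^{i\xi\mathbf H}=\int\cos(\xi\sqrt\lambda)\,d\mu_H .
\]
This is an entire function of exponential type in the real and imaginary parts of the entries of $H$. For independent standard normals $g,g'$ we have $\E(g+ig')^l=0$ for $l\ge1$. A Taylor expansion therefore gives $\E F_\xi(\hat H)=f_\xi$.

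The exponent in \eqref{eq:F} has Hermitian part $-\xi\sigma\mathbf G'$, so its exponential has norm at most $e^{\xi\sigma\|G'\|}$. Since $d\tr e^A=\tr(e^A\,dA)$, the function $F_\xi$ is Lipschitz in Frobenius norm with constant
\[
\xi n^{-1/2}\,\E e^{\xi\sigma\|G'\|}\le\xi n^{-1/2}e^{K\sigma\xi}\qquad\text{for }0\le\sigma\xi\lesssim n .
\]
By Gaussian concentration, $F_\xi(\hat H)-f_\xi$ has sub-Gaussian norm at most $K\sigma\xi e^{K\sigma\xi}/n$.

Multiply $s\mapsto g_\gamma(s^2)$ by a fixed smooth even function that equals $1$ on $[-\sqrt\rho,\sqrt\rho]$ and vanishes near $\pm2\sqrt\rho$. The second derivative of the product has bounded variation, uniformly in $\gamma\in[\gamma_0,\rho]$. With $\xi_l=\pi l/(2\sqrt\rho)$, it follows that
\[
g_\gamma(\lambda)=\sum_{l\ge0}b_{\gamma,l}\cos(\xi_l\sqrt\lambda)\ \text{ on }[0,\rho],\qquad|b_{\gamma,l}|\le Kl^{-3}\ \text{ for }l\ge1 .
\]
Let $L=\lceil c\sigma^{-1}\log n\rceil$, with $c$ so small that $e^{K\sigma\xi_L}\lesssim\sqrt n$. Put $\hat\C:=\inf_{\gamma_0\le\gamma\le\rho}\{\gamma+\sum_{l\le L}b_{\gamma,l}F_{\xi_l}(\hat H)\}$. Then
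\[
|\hat\C-\C(H)|\lesssim L^{-2}+\sum_{l=1}^Ll^{-3}\,|F_{\xi_l}(\hat H)-f_{\xi_l}| .
\]
Here $L^{-2}\lesssim\psi$. Splitting the sum at $l=1/\sigma$ shows that its sub-Gaussian norm is $\lesssim\sigma/n+\sigma^2/\sqrt n$. Since $\sigma^2\le2n/T$, the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:short}}\label{app:short}

\emph{Step 1: removing adaptivity.} This step is standard for matrix-vector queries; see \cite{sun}. Fix the noise and the policy's randomness. Orthonormalize the pilots as they are chosen, adding an arbitrary new direction whenever a pilot lies in the span of the earlier ones. This gives orthonormal $q_1,\dots,q_T$, where $q_t$ is a function of $Hq_1,\dots,Hq_{t-1}$. The transcript is a function of $(Hq_t)_{t\le T}$.

Given the first $t$ columns of $H$, the law of the remaining columns is invariant under right multiplication by a unitary. By induction, $(Hq_t)_{t\le T}$ has the law of the first $T$ columns of $H$. By left invariance, these columns can be generated from their Gram matrix.

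A Haar $n\times T$ frame can be written as $\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$, where $\Gamma$ has independent rows $g_a^\dagger$ with $g_a\sim\CN(0,I_T)$. With $z_a:=\lambda_a/b$, the Gram matrix is therefore a function of the pair
\[
\Big(\sum_a(1-z_a)g_ag_a^\dagger,\ \sum_az_ag_ag_a^\dagger\Big).
\]

\emph{Step 2: one eigenvalue at a time.} Rescale $\nu_0,\nu_1$ to $[0,1]$, and change the law of the random $z_a$ one by one. In each step, all terms except the changed one and the $2N$ specified fixed ones are independent additive noise. It suffices to bound by $2((T+d)/N)^{(d+1)/2}$ the TV distance between the laws of
\begin{equation}\label{eq:pair}
\big(W_0+(1-z)gg^\dagger,\ W_1+z\,gg^\dagger\big)
\end{equation}
for $z\sim\nu_0$ and $z\sim\nu_1$. Here $W_0,W_1$ are independent Wishart matrices with $N$ degrees of freedom.

\emph{Step 3: a random hyperplane.} Let $u_0,u_1$ be independent uniform unit vectors in $\mathbb C^{N+1}$, and let
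\[
w:=(\sqrt z\,u_0,\,-\sqrt{1-z}\,u_1)\in\mathbb C^{2N+2}.
\]
Draw $T$ independent columns from $\CN(0,I-\theta ww^\dagger)$, and let $\Gamma_0,\Gamma_1$ be the upper and lower halves of the resulting matrix. For $\theta=1$, the coordinates of a column along $(u_0,0)$ and $(0,u_1)$ equal $\sqrt{1-z}$ and $\sqrt z$ times a common standard Gaussian. The other $2N$ coordinates are independent and standard. Hence $(\Gamma_0^\dagger\Gamma_0,\Gamma_1^\dagger\Gamma_1)$ has the law \eqref{eq:pair}. By lower semicontinuity of TV distance, it suffices to treat $\theta<1$.

\emph{Step 4: a second moment.} We proceed as for spiked covariance models \cite{onatski}. Let $L_w$ be the density of the matrix with respect to the standard Gaussian law. A Gaussian integral gives $\E[L_wL_{w'}]=(1-\theta^2|w^\dagger w'|^2)^{-T}$. With $\tilde\nu:=\nu_0-\nu_1$, the squared $L^2$ distance between the two mixture densities is
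\[
\sum_{j\ge0}\frac{(T)_j}{j!}\,\theta^{2j}\iint\E|w^\dagger w'|^{2j}\,\tilde\nu(dz)\,\tilde\nu(dz').
\]
We have $w^\dagger w'=\sqrt{zz'}\,r_0+\sqrt{(1-z)(1-z')}\,r_1$. The overlaps $r_0,r_1$ are independent, have uniform phases, and satisfy $\E|r_0|^{2j}=\E|r_1|^{2j}=j!/(N+1)_j$. Averaging over the phases,
\[
\E|w^\dagger w'|^{2j}=\sum_{l=0}^j\binom jl^2(zz')^l\big((1-z)(1-z')\big)^{j-l}\,\E|r_0|^{2l}\,\E|r_1|^{2(j-l)} .
\]
This is a polynomial of degree at most $j$ in $z$, so the terms with $j\le d$ vanish. The coefficients of $r_0$ and $r_1$ sum to at most one, so Minkowski's inequality gives $\E|w^\dagger w'|^{2j}\le j!/(N+1)_j$. The squared distance is thus at most $4\sum_{j>d}a_j$, where $a_j:=(T)_j/(N+1)_j$.

The identity $(N-T)a_j=(N+j)a_j-(N+j+1)a_{j+1}$ yields
\[
\sum_{j>d}a_j\le\frac{N+d+1}{N-T}\,a_{d+1}\le3\Big(\frac{T+d}N\Big)^{d+1}.
\]
Since TV distance is at most half the $L^2$ distance, the bound required in Step 2 follows. \qed

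\subsection{Proof of Lemma~\ref{lem:long}}\label{app:long}

\emph{Step 1: one eigenvalue at a time.} Again change one eigenvalue, written $a+z$ with $|z|\le h$. Reveal all singular values and vectors except those belonging to this eigenvalue and to the $N$ copies of $a$. After subtracting the known part and projecting, we are left with a problem in dimension $N':=N+1$:
\[
Y=UA^{1/2}X+Z,\qquad A=aI+z\,vv^\dagger .
\]
Here $U$ is Haar and $v$ is an independent uniform unit vector. Projection does not increase the norms of $X$. Let $\Lambda:=XX^\dagger$.

Call $v$ \emph{good} if $v^\dagger\Lambda v\le\kappa:=16nT/N'$. Write $v=g/\|g\|$ with $g$ standard Gaussian. Chernoff bounds give
\[
\Pr[g^\dagger\Lambda g>2\tr\Lambda+6\|\Lambda\|\log n]\le n^{-3},\qquad\Pr[\|g\|^2<N'/2]\le e^{-N/8}.
\]
So $v$ is good except with probability $n^{-3}+e^{-N/8}$. For an event $\mathcal E$, let $\phi(z):=\Pr[Y\in\mathcal E,\ v\text{ good}]$. It suffices to show that $\phi(z)=\sum_j\phi_jz^j$ with $|\phi_j|h^j\le2^{-j}$. The two averages of $\phi$ then differ by at most $2^{1-d}$, and the lemma follows by summing over the steps.

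\emph{Step 2: linearizing the likelihood.} Let $Q:=YX^\dagger$. Given $v$, the density of $Y$ relative to pure noise is
\[
\cL(A)=e^{-\tr\Lambda A}\;\E_U\exp\big(\tr(Q^\dagger UA^{1/2})+\tr(A^{1/2}U^{-1}Q)\big).
\]
The expectation is unchanged when $U$ is replaced by $UW$ with $W$ unitary. By holomorphy, the same is true for every invertible $W$. We take $W=A^{1/2}/\sqrt a$, which makes the exponent linear in $A$:
\[
\cL(A)=\E_U\Big[e^{2\sqrt a\re\tr(Q^\dagger U)-a\tr\Lambda}\exp\big(z\,v^\dagger(Q^\dagger U/\sqrt a-\Lambda)v\big)\Big].
\]
The first factor is the density of $Y=\sqrt a\,UX+Z$ given $U$. In that model, $Q^\dagger U/\sqrt a-\Lambda=XZ^\dagger U/\sqrt a$. Writing $\E_0$ for the expectation in that model, we obtain
\[
\phi(z)=\E_0\Big[\mathbf 1\{Y\in\mathcal E\}\;\E_v\big[\mathbf 1\{v\text{ good}\}\,e^{z\zeta_v/\sqrt a}\big]\Big],\qquad\zeta_v:=v^\dagger XZ^\dagger Uv .
\]

\emph{Step 3: the Taylor coefficients.} The matrix $Z^\dagger U$ is standard complex Gaussian. So the $\zeta_v$ are jointly circular Gaussian, with $\E\zeta_v\bar\zeta_{v'}=(v^\dagger\Lambda v')(v'^\dagger v)$. In particular, $\E\zeta_v^j\bar\zeta_{v'}^j=j!\,(\E\zeta_v\bar\zeta_{v'})^j$. By the Cauchy--Schwarz inequality,
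\[
|\phi_j|^2\le\frac1{j!\,a^j}\,\E_{v,v'}\big[\mathbf 1\{v,v'\text{ good}\}\,(v^\dagger\Lambda v')^j(v'^\dagger v)^j\big].
\]
Work in a basis where $\Lambda=\diag(l_1,\dots,l_{N'})$, and expand both powers over multi-indices $\alpha$. Goodness depends only on the moduli of the coordinates. Averaging over their phases turns the last expectation into
\[
\sum_{|\alpha|=j}\binom j\alpha^2l^\alpha\,\big(\E[|v^\alpha|^2\,\mathbf 1\{v\text{ good}\}]\big)^2 .
\]
For a uniform unit vector, $\binom j\alpha\E|v^\alpha|^2=j!/(N')_j$. Using this for one of the two factors bounds the sum by
\[
\frac{j!}{(N')_j}\,\E\big[(v^\dagger\Lambda v)^j\,\mathbf 1\{v\text{ good}\}\big]\le j!\Big(\frac\kappa{N'}\Big)^j .
\]
Hence $|\phi_j|^2h^{2j}\le(16nTh^2/(aN^2))^j\le4^{-j}$. \qed

\subsection{Proof of Lemma~\ref{lem:adapt}}\label{app:adapt}

\emph{Step 1: the likelihood of the Hermitian part.} Fix the policy's randomness. Let $\cL_0(A)$ be the density of the outputs when $B=sI+A+i\Omega$, with $A$ Hermitian and $\Omega$ integrated out. Given the past, $Y_t$ is a real Gaussian vector. Its mean is affine in $A$, and its covariance does not depend on $A$. Therefore
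\[
\cL_0(A+E)=\cL_0(A)\exp\big(\tr(ED)-\tfrac12\Psi(E)\big),\qquad D=\sum_tL_t^*\xi_t,\quad\Psi(E)=\sum_t\|L_tE\|^2 .
\]
Here the $L_t$ are real-linear maps on Hermitian matrices that are determined by the past. The innovations $\xi_t$ are independent standard normal vectors under $A$. Let $D':=\sum_tL_t^*\xi'_t$ for an independent copy $(\xi_t')$. Then
\begin{equation}\label{eq:wick}
\cL_0(A+E)=\cL_0(A)\,\E_{\xi'}\exp\tr\big(E(D+iD')\big),
\end{equation}
and both sides extend to entire functions of $E$.

\emph{Step 2: the size of $D$ and $D'$.} Let $X$ be the matrix of pilots. Performing the Gaussian integral over $\Omega$ directly shows that
\[
\Psi(E)=2\min_{\Omega=\Omega^\dagger}\big\{\|(E+i\Omega)X\|_F^2+T\|\Omega\|_F^2\big\}.
\]
Take a basis in which $XX^\dagger=\diag(l_1\ge l_2\ge\cdots)$. Choose $\Omega$, with zero diagonal, so that $E+i\Omega$ is upper triangular. This gives
\[
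\Psi(E)\le\sum_{a,b}\big(4\min\{l_a,l_b\}+2T\big)|E_{ab}|^2 .
\]
The row sums of these weights are at most $6nT$. A Gaussian Hermitian matrix whose covariance form is the right-hand side therefore has expected square at most $6nT\,I$. Given the transcript, $D'$ has the smaller covariance form $\Psi$. Hence $\E_{\xi'}D'^2\preceq6nT\,I$ for every transcript.

We now use the following consequence of the master tail bound in \cite{tropp}. Let $g_1,g_2,\dots$ be standard normals, each independent of the past. Let $S_i$ be predictable Hermitian matrices of size at most $n$ with $\sum_iS_i^2\preceq\varsigma^2I$. Then $\Pr[\|\sum_ig_iS_i\|\ge u]\le2ne^{-u^2/(2\varsigma^2)}$.

Both $D$ and $D'$ have this form, with $\sum_iS_i^2=\E_{\xi'}D'^2$. Integrating the tail gives, for every $A$,
\begin{equation}\label{eq:Dq}
\E\|D+iD'\|^q\le n\big(K\sqrt{qnT}\big)^q .
\end{equation}

\emph{Step 3: the derivative in $w$.} The transcript has density $\cL(A_w)$, where $\cL(A):=\E_V\cL_0(VAV^\dagger)$. The function $\cL$ is entire and invariant under unitary conjugation, hence under all similarities.

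Let $S$ be the $q\times q$ block matrix with blocks $S_{l+1,l}=I_m$, indices taken modulo $q$, and all other blocks zero. The characteristic polynomial of $A_w+tS$ is the $m$th power of
\[
h^q2^{1-q}\big(\mathsf t_q(x/h)-w\big)-t^q .
\]
For $|w|<1$ and small real $t$, this polynomial has distinct roots. So $A_w+tS$ is similar to $A_{w'}$, where $w'=w+2^{q-1}(t/h)^q$. Compare the coefficients of $t^q$ in $\cL(A_{w'})=\cL(A_w+tS)$ and use \eqref{eq:wick}. This gives
\[
\partial_w\cL(A_w)=2^{1-q}h^q\,\E_V\Big[\cL_0(VA_wV^\dagger)\,\E_{\xi'}\frac{(\tr SR)^q}{q!}\Big],\qquad R:=V^\dagger(D+iD')V,
\]
where $D$ is evaluated at $A=VA_wV^\dagger$.

Replace $V$ by $V\diag(U_1,\dots,U_q)$, with independent Haar blocks $U_l$ of size $m$. This leaves $A$, $D$ and $D'$ unchanged. It turns $\tr SR$ into $\sum_l\tr(U_l^\dagger R_{l,l+1}U_{l+1})$. In the $q$th power, only the products that contain each summand exactly once survive averaging over the phases of the $U_l$. Since $\E[U_{ab}\bar U_{a'b'}]=\mathbf 1\{a=a',b=b'\}/m$, the average of $(\tr SR)^q/q!$ is
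\[
m^{1-q}\tr(R_{1,2}R_{2,3}\cdots R_{q,1}).
\]
Its modulus is at most $m^{2-q}\|D+iD'\|^q$. Integrating over transcripts and using \eqref{eq:Dq}, the $L^1$ norm of $\partial_w\cL(A_w)$ is at most $n^3(Kh\sqrt{qnT}/m)^q$. Integrating over $w\in(-1,1)$ proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

For (d), take $H=sI$ and $H=s'I$, where $s^2=(\rho_0+\rho)/2$ and $s'=s+c/\sqrt{nT}$. The capacities are $\log(1+s^2)$ and $\log(1+s'^2)$. The relative entropy between the transcripts is at most $(s'-s)^2nT=c^2$, and Pinsker's inequality applies.

For (a)--(c) it suffices to obtain TV distance $o(1)$, with admissibility and the separation of capacities holding with probability $1-o(1)$. Conditioning the priors on these events then gives a hard pair. All asymptotic estimates below are uniform in $T$.

\emph{The common construction.} Let $b_0:=(\rho_0+\rho)/2$, and define $\gamma$ by $1/\gamma-1/b_0=1$. Let $N:=\lfloor\beta n\rfloor$. The spectrum consists of $N$ \emph{free} eigenvalues, $N$ zeros, $N$ copies of $\gamma$, and $n-3N$ copies of a level $b$. Given a nominal average power $\bar p\in[0,1/\gamma]$ for the free eigenvalues, choose $b$ so that
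\begin{equation}\label{eq:tune}
\Big(1-\frac{3N}n\Big)\Big(\frac1\gamma-\frac1b\Big)+\frac Nn\,\bar p=1 .
\end{equation}
Then $b=b_0+O(\beta)$. Fix $\beta\le1/4$ so small that $b-\gamma$, $\rho-b$ and $(1-3\beta)b-\rho_0$ all exceed a positive constant. We use the same $b$ in both priors, with $\bar p$ taken from the one of larger capacity. Lemma~\ref{lem:dual} then reduces the separation of capacities to a separation of $J_\gamma$.

\emph{Moment matching at the cutoff.} For $d\ge3$, let $\mathsf E:=\mathsf E_d(x|x|)=2\mathsf E_d(x_+^2)$, and let $P$ attain it. For $t\le1/2$, the polynomial $(P(x+t)-P(x-t))/(4t)$ is within $t/2+\mathsf E/(2t)$ of $|x|$ on $[-\frac12,\frac12]$. If $\mathsf E\le1/4$, take $t=\sqrt{\mathsf E}$. Bernstein's bound then gives $\mathsf E\ge c/d^2$, which is trivial in the other case.

Now $g_\gamma(\gamma+hx)-h^2x_+^2/(2\gamma^2)$ has a $Kh^3$-Lipschitz second derivative on $[-1,1]$. Let $h\le h_0$, where $h_0$ is a small constant. By Jackson's theorem and duality, there are $\nu_0,\nu_1$ on $[\gamma-h,\gamma+h]\subset(0,b)$ with the same first $d$ moments and
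\[
\int g_\gamma\,d(\nu_1-\nu_0)\ge c\,h^2/d^2 .
\]
Draw the free eigenvalues from $\nu_0$ or $\nu_1$, and take $\bar p=\int p_\gamma\,d\nu_1$. On this interval $g_\gamma=O(h^2)$ and $p_\gamma=O(h)$. So $J_\gamma(\mu_H)$ has standard deviation $O(h^2/\sqrt n)$ under both priors. Under $\Pi_{\nu_1}$, the power excess $e$ of Lemma~\ref{lem:dual} has $\E e^2=O(h^2/n)$. For $d=O(\log n)$, the capacities are therefore separated by $ch^2/d^2$ with probability $1-o(1)$.

\emph{Case (a).} We may assume $T\ge\sqrt n$, because $\psi\asymp1$ for smaller $T$ and a hard pair remains hard with fewer pilots. Let $c_1:=\beta^2/16$, $h=h_0$ and $d=\lceil8\log n/\log(n/T)\rceil$. For large $n$,
\[
\frac{T+d}N\le\frac{4T}{\beta n}\le\sqrt{\frac Tn}\le\frac12 .
\]
Lemma~\ref{lem:short} bounds the TV distance by $2n(T/n)^{d/4}\le2/n$. The separation is of order $d^{-2}\asymp\psi$.

\emph{Case (b).} By (a), we may assume $T>c_1n$. Take $h=c\sqrt{n/T}$ and $d=\lceil3\log n\rceil$, so that $h^2/d^2\asymp\psi$. To obtain the operator norm condition of Lemma~\ref{lem:long}, use the channel $H':=H+\eta G$. Here $\eta^2:=(\log n)/T$, and $G$ is independent of $H$ with independent $\CN(0,1/n)$ entries.

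Given the pilots $X$, the rows of $\eta GX+Z$ are independent with covariance $I+\eta^2X^\dagger X/n$. Whitening gives an observation of $H$ with pilots $X':=X(I+\eta^2X^\dagger X/n)^{-1/2}$. These satisfy $\|X'\|_F^2\le nT$ and $\|X'\|^2\le n/\eta^2=nT/\log n$. Lemma~\ref{lem:long} with $a=\gamma$ gives TV distance $o(1)$.

It remains to check that the perturbation preserves the separation. The function $f(s)=g_\gamma(s^2)$ has a Lipschitz derivative, so $f'$ is Lipschitz on Hermitian matrices in Frobenius norm. Consequently,
\[
J_\gamma(\mu_{H'})-J_\gamma(\mu_H)=\frac\eta{2n}\tr\big(f'(\mathbf H)\mathbf G\big)+O\big(\eta^2\|G\|_F^2/n\big),
\]
which is $O(\eta/n+\eta^2)$ in probability. By Weyl's inequality, with high probability $e$ changes by $O(\eta)$ and $H'$ is admissible. For $T\le n^3$, both $\eta/n$ and $\eta^2$ are $o(\psi)$.

\emph{Case (c).} First let $T\ge n\log^{10}n$. Put $\sigma:=\sqrt{n/T}$, let $q$ be the least odd integer above $4\log n$, and let $m=\lfloor N/q\rfloor$ and $h=c\sigma q^{-3/2}$. The channel is block diagonal. One block is the matrix $B$ of Lemma~\ref{lem:adapt}, with $s=\sqrt\gamma$ and $w=\pm1$. The other is a known diagonal matrix that carries the fixed eigenvalues and $N-qm$ further zeros. For small $c$, the TV distance is at most $n^3e^{-q}\le1/n$.

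With probability $1-o(1)$ we have $\|\Omega\|\lesssim\sigma$. Writing $A=VA_wV^\dagger$,
\[
B^\dagger B=(sI+A)^2+\Omega^2+i(A\Omega-\Omega A)=\gamma I+2sA+O(\sigma^2)
\]
in operator norm, and $\sigma^2=o(h)$. For $w=\cos\theta$, the roots of $\mathsf t_q(x)=w$ are $x_l=\cos((\theta+2\pi l)/q)$, $l\in[q]$. Weyl's inequality gives
\[
\frac1{qm}\tr g_\gamma(B^\dagger B)=\frac{2h^2}{\gamma}\cdot\frac1q\sum_{l=1}^q(x_l)_+^2+O(h\sigma^2).
\]
It also shows that the average power of the block is a deterministic number up to $O(\sigma^2)$. So \eqref{eq:tune} makes $e=O(\sigma^2)$ under the prior with the larger $J_\gamma$.

For odd $r$, the $r$th cosine coefficient of $(\cos\varphi)_+^2$ is
\[
a_r=-\frac{4\sin(r\pi/2)}{\pi r(r^2-4)} .
\]
The values of $\frac1q\sum_l(x_l)_+^2$ at $\theta=0$ and $\theta=\pi$ differ by $2\sum_{l\text{ odd}}a_{lq}$. This series alternates, has decreasing terms and satisfies $|a_{3q}|\le|a_q|/27$. Its modulus is thus at least $q^{-3}$. Since $\sigma q^{9/2}\to0$, both $h\sigma^2$ and $\sigma^4$ are $o(h^2/q^3)$. The capacities are therefore separated by $ch^2/q^3\asymp\psi/\log^4n$.

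For $c_1n<T<n\log^{10}n$, use the pair constructed for $\lceil n\log^{10}n\rceil$ pilots. Its separation is $c/\log^{16}n\gtrsim\psi(n,T)/\log^{14}n$. For $T\le c_1n$, use (a). \qed

\end{document}
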